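# Noncommuting Constraints Can Make DefiniteBoost Maximize the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the margin of DefiniteBoost, the matrix version of AdaBoost, on inconsistent constraints with eigenvalues in $[-1,1]$. For diagonal $\pm1$ matrices this is AdaBoost on separable data, whose weights never converge and whose margin can stay below the maximum. We show that noncommuting constraints can remove both defects.

Our main tool is a refinement of the Rätsch–Warmuth margin bound. It shows that margin can be lost only where a combination of the constraint matrices has a multiple smallest eigenvalue. For every AdaBoost instance with maximum margin in $(0,1)$, a suitable, arbitrarily small rotation of the eigenvectors makes DefiniteBoost converge and attain the maximum margin of the rotated instance. The same conclusion holds, with probability tending to one as the dimension grows, for a fixed number of shifted Gaussian constraints with positive limiting margin.

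For almost every instance, the parameter matrix can converge only if the minimax problem has a rank one solution. In that case it does converge when the steps are small enough. Finally, we give an open set of $3\times3$ instances on which no scaling down of the constraints makes the margin converge to the maximum.

## 1 Introduction

Boosting algorithms are often judged by the margin of the combination they produce. On separable data with maximum margin $\rho$, AdaBoost asymptotically reaches at least $\rho/2$ [2]. Rätsch and Warmuth [3] improved this to
$$\Upsilon(\rho)=\frac{-\ln(1-\rho^2)}{\ln\frac{1+\rho}{1-\rho}}.\tag{1}$$
This bound is tight if the weak learner may return any hypothesis of edge at least $\rho$ [5]. Even with the best hypothesis in every round, AdaBoost can cycle at a margin below $\rho$ [4]. The usual remedies change the step size [3, 5, 6].

Tsuda, Rätsch and Warmuth [1] generalized AdaBoost to *DefiniteBoost*, which seeks a positive definite matrix $W$ of trace one with $\operatorname{tr}(WC_j)\le0$ for all $j$. Their analysis, like the later one of Ji [7], controls the dual objective by inequalities of Golden–Thompson type, which give the same estimates as in the diagonal case. When the constraints are inconsistent, the algorithm builds a positive definite convex combination of the $C_j$ that certifies this. The smallest eigenvalue of the combination is the matrix form of the margin. We ask which margin DefiniteBoost reaches, a question that we have not found treated before.

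One might expect the answer to be (1) again, but the matrix algorithm can do better. AdaBoost loses margin because each step lowers the edge of the chosen hypothesis by a fixed amount. In the matrix case, the edge falls at a rate given by the *Kubo–Mori variance* [8]. Unlike the ordinary variance, this quantity vanishes at every rank one parameter matrix. The algorithm can therefore take steps of constant length while its parameter matrix turns more and more slowly.

Section 3 turns this observation into a margin bound and applies it to rotated AdaBoost instances. Our potential is the matrix form of the smooth margin of [5]. In the rank one regime the iteration resembles the Frank–Wolfe method with steps of order $1/t$ (see [9]). Section 4 treats random and generic constraints, and Section 5 gives a robust counterexample.

## 2 Margins and the Kubo–Mori Variance

Let $C_1,\dots,C_n$ be real symmetric $d\times d$ matrices, $d\ge2$, with eigenvalues in $[-1,1]$. For $\gamma\in\mathbb R^n$ put $C(\gamma)=\sum_j\gamma_jC_j$. Let $m(\gamma)$ be the smallest eigenvalue of $C(\gamma)$, and $E(\gamma)$ its eigenspace. The function $m$ is concave. The letter $p$ always denotes a probability vector, and a *density matrix* is a positive semidefinite matrix of trace one.

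By the minimax theorem, the *maximum margin* is
$$\rho=\max_p m(p)=\min_W\max_j\operatorname{tr}(WC_j),$$
where $W$ ranges over density matrices. **We assume throughout that $0<\rho<1$**, and write $a=\operatorname{artanh}\rho$. We call an optimal $p$ a *maximizer* and an optimal $W^*$ a *minimax matrix*. Any such pair satisfies $\rho\le\operatorname{tr}(W^*C(p))\le\rho$, and hence
$$\operatorname{range}W^*\subseteq E(p),\qquad \operatorname{tr}(W^*C_j)=\rho\ \text{ whenever }p_j>0.\tag{2}$$

Given a positive definite density matrix $W_1$, define
$$F(\gamma)=-\ln\operatorname{tr}\exp(\log W_1-C(\gamma)),\qquad W(\gamma)=e^{F(\gamma)}\exp(\log W_1-C(\gamma)).$$
DefiniteBoost with eigenvalue bounds $\pm1$ starts from $\gamma_1=0$. In step $t$ it sets $W_t=W(\gamma_t)$ and chooses $j_t$ to maximize the *edge* $\operatorname{tr}(W_tC_j)$, breaking ties arbitrarily. It then updates
$$r_t=\operatorname{tr}(W_tC_{j_t}),\qquad\alpha_t=\operatorname{artanh}r_t,\qquad\gamma_{t+1}=\gamma_t+\alpha_te_{j_t}.$$
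We have $\rho\le r_t<1$, because $W_t$ is positive definite and no $C_j$ equals $I$. Thus $\alpha_t\ge a$. Writing $|\gamma|=\sum_j\gamma_j$, we put
$$p_t=\gamma_t/|\gamma_t|,\qquad\mu_t=m(p_t)\quad(t\ge2),\qquad\mu=\liminf_t\mu_t .$$

The von Neumann divergence $\Delta(U,W)=\operatorname{tr}(U\log U-U\log W)$ of density matrices satisfies
$$\Delta(U,W(\gamma))=\Delta(U,W_1)+\operatorname{tr}(UC(\gamma))-F(\gamma).$$
So $F(\gamma)$ is the minimum over $U$ of $\Delta(U,W_1)+\operatorname{tr}(UC(\gamma))$, attained at $W(\gamma)$. In particular $F$ is concave. Let $K=-\ln\lambda_{\min}(W_1)\ge\ln d$. Since $0\le\Delta(U,W_1)\le K$,
$$m(\gamma)\le\operatorname{tr}(W(\gamma)C(\gamma))\le F(\gamma)\le m(\gamma)+K.\tag{3}$$
Dividing by $|\gamma|$ shows that, along any sequence of nonnegative vectors,
$$|\gamma|\to\infty,\quad\gamma/|\gamma|\to p,\quad W(\gamma)\to W\qquad\Longrightarrow\qquad\operatorname{range}W\subseteq E(p).\tag{4}$$

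The Kubo–Mori variance is
$$V(W,C)=\int_0^1\operatorname{tr}(W^uCW^{1-u}C)\,du-\operatorname{tr}(WC)^2 .$$
The formula for the derivative of the matrix exponential gives
$$\partial_jF(\gamma)=\operatorname{tr}(W(\gamma)C_j),\qquad\partial_j^2F(\gamma)=-V(W(\gamma),C_j).\tag{5}$$
By the *half-spread* of $C$ on a subspace we mean half the difference between the largest and smallest values of $v^\top Cv$ over unit vectors $v$ in that subspace.

**Lemma 2.1** *The function $V$ is continuous, also at singular $W$. Let $\|C\|\le1$, and let $w_1\ge\dots\ge w_d$ be the eigenvalues of the density matrix $W$.*

*(i) $0\le V(W,C)\le1-\operatorname{tr}(WC)^2$.*

*(ii) If $h$ is the half-spread of $C$ on the range of $W$, then $V(W,C)\le h^2$. Moreover $V(W,C)=0$ only if $h=0$.*

*(iii) If $w_2\le e^{-x}w_1$ with $x>0$, then $V(W,C)\le2/x+4de^{-x}$.*

**Proof** Continuity follows by dominated convergence. In an eigenbasis of $W$,
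$$V(W,C)=\min_{c\in\mathbb R}\sum_{i,k}L_{ik}\,(C-cI)_{ik}^2,\qquad L_{ik}=\int_0^1w_i^uw_k^{1-u}du\le\frac{w_i+w_k}2 .$$
For (i), take $c=\operatorname{tr}(WC)$.

For (ii), note that $L_{ik}>0$ exactly when $w_iw_k>0$. So only the compression of $C$ to the range of $W$ enters, and $V=0$ forces that compression to be scalar. Taking $c$ to be the midpoint of its spectrum gives the bound.

For (iii), take $c=C_{11}$. For $k>1$ we have $L_{1k}=(w_1-w_k)/\ln(w_1/w_k)\le1/x$, so the first row and column contribute at most $2/x$. The other entries contribute at most $4\sum_{i>1}w_i$. ∎

**Lemma 2.2** *Suppose that along a subsequence $j_t=j$, and that $W_t$ and $W_{t+1}$ tend to the same limit $W$. Then $V(W,C_j)=0$.*

**Proof** Put $W_t(x)=W(\gamma_t+xe_j)$ and $r_t(x)=\operatorname{tr}(W_t(x)C_j)$. By (5),
$$\int_0^{\alpha_t}V(W_t(x),C_j)\,dx=r_t(0)-r_t(\alpha_t)\to0 .$$
So there are $x_t\in[0,a]$ with $V(W_t(x_t),C_j)\to0$. Also
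$$\Delta(W_t,W_t(x_t))+\Delta(W_t(x_t),W_t)=x_t\,(r_t(0)-r_t(x_t))\to0 .$$
The quantum Pinsker inequality $\Delta(U,W)\ge\frac12\|U-W\|_1^2$ now gives $W_t(x_t)\to W$. The claim follows by continuity of $V$. ∎

## 3 The Margin of DefiniteBoost

### 3.1 Margin Bound

For $0<r<1$, $z=\operatorname{artanh}r$ and $\sigma\ge0$, define
$$\Upsilon_\sigma(r)=r-\frac1z\int_0^z v\,\min(\sigma^2,\operatorname{sech}^2v)\,dv .$$
This is continuous and nonincreasing in $\sigma$. At $\sigma=1$ it equals $(\ln\cosh z)/z$, which is the function (1), and this is at least $r/2$ by concavity of $\tanh$. Also
$$\Upsilon_\sigma(\rho)\ge\rho-\sigma^2a/2.\tag{6}$$
We first bound the progress of one step and then sum over the run.

**Lemma 3.1** *If $V(W(\gamma),C_{j_t})\le\sigma^2$ on the segment from $\gamma_t$ to $\gamma_{t+1}$, then*
$$F(\gamma_{t+1})-F(\gamma_t)\ge\alpha_t\Upsilon_\sigma(r_t)\ge\alpha_t\Upsilon_\sigma(\rho).$$
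*The assumption always holds with $\sigma=1$.*

**Proof** Let $r(x)$ be the edge of $C_{j_t}$ at $W(\gamma_t+xe_{j_t})$, and put $f(v)=\min(\sigma^2,\operatorname{sech}^2v)$. By (5) and Lemma 2.1(i), $\operatorname{artanh}r(x)$ decreases at rate at most one. Hence $r(x)\ge\tanh(\alpha_t-x)\ge0$ on $[0,\alpha_t]$, and so $-r'(x)\le f(\alpha_t-x)$. Integrating twice gives the first inequality.

For the second, write
$$\Upsilon_\sigma(\tanh z)=\int_0^1\Big(\tanh z-\int_{uz}^zf(v)\,dv\Big)du .$$
The integrand has derivative $\operatorname{sech}^2z-f(z)+uf(uz)\ge0$ with respect to $z$. ∎

Let $\sigma(\theta)$ be the supremum of the half-spread of $C_j$ on $E(p)$, over all $j$ and all $p$ with $m(p)\ge\theta$.

**Theorem 3.2** *For every $W_1$,*
$$\mu\ \ge\ \Upsilon_{\sigma(\mu)}(\rho)\ \ge\ \Upsilon_{\sigma(\rho/2)}(\rho)\ \ge\ \Upsilon(\rho)\ \ge\ \rho/2 .$$

**Proof** Fix $\sigma>\sigma(\mu)$. We claim that the assumption of Lemma 3.1 holds for all large $t$. Otherwise there are an index $j$ and points $\gamma$ on later and later segments with $V(W(\gamma),C_j)>\sigma^2$. Pass to a subsequence on which $\gamma/|\gamma|\to p$ and $W(\gamma)\to W$.

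Each $\gamma/|\gamma|$ lies between some $p_t$ and $p_{t+1}$, so concavity gives $m(p)\ge\mu$. By (4) and Lemma 2.1(ii), $V(W,C_j)\le\sigma(\mu)^2$. This contradicts the continuity of $V$.

Summing Lemma 3.1 and using (3), we obtain $m(\gamma_t)\ge|\gamma_t|\Upsilon_\sigma(\rho)-O(1)$. Letting $\sigma\downarrow\sigma(\mu)$ proves the first inequality. It implies $\mu\ge\rho/2$, so $\sigma(\mu)\le\sigma(\rho/2)\le1$, and the others follow. ∎

The coefficient $1/2$ in the resulting loss bound $\sigma^2a/2$ cannot be lowered. To see this, take $r=\tanh z\in(0,1)$, $0<\sigma\le1-r$ and $b=r-\sigma\tanh(\sigma z/2)$. For $b<\rho<r$, use the constraints
$$\operatorname{diag}(b+\sigma,b-\sigma),\qquad\operatorname{diag}(b-\sigma,b+\sigma),\qquad\rho I .$$
From $W_1\propto\operatorname{diag}(e^{\sigma z/2},e^{-\sigma z/2})$, the algorithm alternates between the first two with edge $r$, and $\mu_t\to b$. As $\rho\uparrow r$ the loss tends to $\sigma\tanh(\sigma z/2)$, which is asymptotic to $\sigma^2z/2$ for small $\sigma$.

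### 3.2 Convergence for a Simple Smallest Eigenvalue

We say that a run *solves* the instance if the minimax matrix $W^*$ is unique, $W_t\to W^*$, and $\mu_t\to\rho$. In that case $r_t\to\rho$ as well.

**Theorem 3.3** *Suppose that $\dim E(p)=1$ whenever $m(p)\ge\mu$. Then the run solves the instance, and $W^*$ has rank one. In particular, this holds for every $W_1$ if $\dim E(p)=1$ whenever $m(p)\ge\rho/2$.*

**Proof** Here $\sigma(\mu)=0$, so Theorem 3.2 gives $\mu_t\to\rho$. By (2), every minimax matrix equals the projection onto $E(p)$, for every maximizer $p$. So $W^*$ is unique and has rank one. If $(p,W)$ is a limit point of $(p_t,W_t)$, then $p$ is a maximizer, and (4) gives $W=W^*$. ∎

A lower bound on the eigenvalue gap gives an explicit rate.

**Theorem 3.4** *Suppose that the two smallest eigenvalues of $C(p)$ differ by at least $g>0$ whenever $m(p)\ge\rho/4$. Then for all $t\ge1$,*
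$$\rho-\mu_{t+1}\le\Big(\frac1a+\frac1g\Big)\frac{6K+5\ln(1+ta)}t .$$

**Proof** By Lemma 3.1 with $\sigma=1$ and concavity of $F$, we have $F(\gamma)\ge\rho|\gamma|/2$ on every segment of the run. Put $\tau=4K\max(1/\rho,1/g)>1$, and let $\gamma$ be a point of a segment with $|\gamma|\ge\tau$. Then $m(\gamma/|\gamma|)\ge\rho/4$ by (3).

The spectrum of $\log W_1$ lies in $[-K,0]$, so Lemma 2.1(iii) applies with $x=g|\gamma|-K$. Using $d\le e^K$ and $K\le g|\gamma|/4$, we get
$$V(W(\gamma),C_j)\le\frac8{3g|\gamma|}+4e^{-g|\gamma|/2}\le\frac6{g|\gamma|}.\tag{7}$$

Define the shortfall of step $i$ as $S_i=\rho\alpha_i-F(\gamma_{i+1})+F(\gamma_i)$. Each step raises $F$ by at least $\ln\cosh\alpha_i\ge\max(0,\alpha_i-\ln2)$. Hence $S_i\le\min(\rho\alpha_i,\ln2)$, and the steps that start with $|\gamma_i|<\tau$ have total shortfall at most $\rho\tau+\ln2$.

For a later step, Lemma 3.1, (6) and (7) give $S_i\le3a\alpha_i/(g|\gamma_i|)$. We use this when $\alpha_i<|\gamma_i|$, and $S_i\le\ln2$ otherwise. In both cases
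$$S_i\le(1+5a/g)\ln(|\gamma_{i+1}|/|\gamma_i|).$$
Summing, and using (3), $\rho\le a$ and $\ln2\le K$, we obtain
$$|\gamma_{t+1}|(\rho-\mu_{t+1})\le(1+a/g)\big(6K+5\ln(1+|\gamma_{t+1}|)\big).$$
The claim follows because $|\gamma_{t+1}|\ge ta$ and $(6K+5\ln(1+y))/y$ decreases in $y$. ∎

### 3.3 Relation to AdaBoost

In an AdaBoost instance, $C_j$ is diagonal. Its $i$-th entry is $+1$ if hypothesis $j$ classifies example $i$ correctly, and $-1$ otherwise. Each step lowers the chosen edge from at least $\rho$ to zero, so the weights never converge. The next theorem changes only the eigenvectors. The eigenvalues and the step size rule remain those of AdaBoost.

**Theorem 3.5** *Let $C_1,\dots,C_n$ be diagonal $\pm1$ matrices with $0<\rho<1$, and let $0<\delta\le\rho/10$. There are symmetric matrices $C_j'$, with the same eigenvalues as $C_j$ and $\|C_j'-C_j\|\le\delta$, such that:*

*(i) DefiniteBoost solves the instance $(C'_j)$ from every $W_1$.*

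*(ii) Theorem 3.4 applies to $(C_j')$ with $g=\rho\delta^2/(17d)$.*

*(iii) The resulting combinations $p_t$ have asymptotic margin at least $\rho-2\delta$ on the original data.*

**Proof** Let $T_j$ be the set of examples that hypothesis $j$ classifies correctly. Since $\rho<1$, we can choose $i_j\notin T_j$. With $\varepsilon=\delta/(2\sqrt d)$, put
$$u_j=\frac{e_{i_j}+\varepsilon\mathbf 1_{T_j}}{\sqrt{1+\varepsilon^2|T_j|}},\qquad C_j'=I-2u_ju_j^\top-2\sum_{i\notin T_j,\ i\ne i_j}e_ie_i^\top .$$
The vector $u_j$ and the vectors $e_i$ in the sum are orthonormal, so the eigenvalues are unchanged. Moreover $\|C'_j-C_j\|\le2\varepsilon\sqrt d=\delta$. Hence the new quantities $m'$ and $\rho'$ are within $\delta$ of $m$ and $\rho$. Also $\rho'\le\max_j\operatorname{tr}(C_j')/d<1$.

Suppose $m'(p)\ge\rho'/4$. Then $m(p)\ge(\rho-\delta)/4-\delta\ge\rho/8$. So every example is classified correctly by hypotheses of total weight at least $\frac12+\frac\rho{16}$. Any two examples are therefore both classified correctly by weight at least $\rho/8$. The off-diagonal entries of each $C_j'$ are nonpositive, so those of $A=C'(p)$ satisfy
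$$A_{ik}\le-\frac\rho8\cdot\frac{2\varepsilon^2}{1+\varepsilon^2d}\le-g .$$

By the Perron–Frobenius theorem, the smallest eigenvalue $\lambda$ of $A$ has a unit eigenvector $v$ with positive entries. For every unit vector $w\perp v$,
$$w^\top(A-\lambda I)w=\frac12\sum_{i\ne k}(-A_{ik})\frac{(w_iv_k-w_kv_i)^2}{v_iv_k}\ge\frac g2\sum_{i,k}(w_iv_k-w_kv_i)^2=g .$$
This proves (ii), and Theorem 3.3 gives (i). Finally $m(p_t)\ge m'(p_t)-\delta\to\rho'-\delta\ge\rho-2\delta$. ∎

The resulting iteration bound is polynomial, but weaker than that of the margin maximizing algorithm of [3]. What the theorem shows is that every counterexample to margin maximization by AdaBoost is a limit of instances that DefiniteBoost solves exactly.

## 4 Typical Constraints

### 4.1 Random Constraints

The rotation above was chosen with care. We now show that random constraints are also solved exactly. Multiple eigenvalues can occur in this case. However, Theorem 3.2 confines the run to a region so small that, with high probability, it contains none of them.

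A *GOE matrix* is $(X+X^\top)/\sqrt{2d}$, where $X$ has independent standard normal entries.

**Theorem 4.1** *Fix $n$ and numbers $\beta_j$ and $b_j>0$ with $|\beta_j|+2b_j<1$. Assume that*
$$m^\circ(p)=\sum_j\beta_jp_j-2\Big(\sum_jb_j^2p_j^2\Big)^{1/2}$$
*is positive for some $p$. Let $C_j=\beta_jI+b_jG_j$, with independent GOE matrices $G_j$. With probability tending to one as $d\to\infty$, the standing assumptions hold and DefiniteBoost solves the instance from every $W_1$.*

We use three known facts about a GOE matrix $G$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Put $k=\lceil d^{1/10}\rceil$.

**(G1)** Fix $D$. For large $d$, with probability at least $1-d^{-D}$, every $\lambda_i$ is within $d^{1/100-2/3}$ of the $i/d$ quantile of the semicircle law on $[-2,2]$ [10]. This quantile is $-2+\Theta((i/d)^{2/3})$. Hence $\|G\|\le2+o(1)$ and, for an absolute constant $c>0$,
$$|\lambda_i+2|\le d^{-1/2}\quad(i\le k),\qquad\lambda_i-\lambda_1\ge c\,(i/d)^{2/3}\quad(i>k).$$

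**(G2)** The variable $d^{2/3}(\lambda_2-\lambda_1)$ converges in law to an almost surely positive variable [11]. So $\lambda_2-\lambda_1\ge d^{-7/10}$ with probability tending to one.

**(G3)** For a fixed symmetric $B$, the Chevet–Gordon inequality [12] gives $\mathbb E\|BGB\|\le3\|B\|\|B\|_F/\sqrt d$. If $\Pi$ is a fixed projection of rank $k$, Gaussian concentration then gives $\|\Pi G\Pi\|\le4\sqrt{k/d}$ with probability at least $1-e^{-k/4}$.

**Proof** Put $\varepsilon=d^{-9/20}$. Implied constants depend only on $n,\beta,b$, and each assertion below holds with probability tending to one. By (G1), $\|C_j\|<1$ for all $j$.

*Step 1: the half-spreads are small.* This step is a simple form of eigenstate thermalization (compare [13]). For a unit vector $q\in\mathbb R^n$, the matrix $G(q)=\sum_jq_jG_j$ is GOE. The matrix $G_j-q_jG(q)$ is independent of it, and is distributed as $\sqrt{1-q_j^2}$ times a GOE matrix.

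Let $\Pi_q$ project onto the $k$ lowest eigenvectors of $G(q)$. Take a $d^{-2}$-net of the unit sphere with $O(d^{2n})$ points. By (G1), (G3) and a union bound, every $G(q)$ with $q$ in the net satisfies the estimates of (G1), and
$$\|\Pi_q(G_j+2q_jI)\Pi_q\|=O(\varepsilon)\quad\text{for all }j.$$

Let $q'$ be any unit vector, $q$ a nearest net point, and $v$ a lowest unit eigenvector of $G(q')$. Then $v^\top G(q)v\le\lambda_1(G(q))+O(d^{-2})$. Since $\lambda_{k+1}-\lambda_1\ge cd^{-3/5}$ for $G(q)$, we get $\|v-\Pi_qv\|=O(d^{-7/10})$. Therefore $v^\top G_jv=-2q'_j+O(\varepsilon)$.

Apply this to the unit vector $q(p)$ proportional to $(b_jp_j)_j$. It gives
$$v^\top C_jv=\partial_jm^\circ(p)+O(\varepsilon)\qquad\text{for all }p,\text{ all }j\text{ and all unit }v\in E(p).\tag{8}$$
In particular $\sigma(\theta)=O(\varepsilon)$ for every $\theta\le\rho$. Averaging (8) with weights $p_j$ gives $m=m^\circ+O(\varepsilon)$. So $\rho$ tends to $\max_pm^\circ(p)\in(0,1)$.

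*Step 2: the run is confined near one point.* The vector $(v^\top C_jv)_j$ is a supergradient of $m$ at $p$. So (8) shows that $m-m^\circ$ is $O(\varepsilon)$-Lipschitz on the simplex.

The Hessian of $m^\circ$ is negative semidefinite, and it vanishes only in the radial direction, which is not tangent to the simplex. Hence $m^\circ$ is strongly concave on the simplex. Its maximizer $p^\circ$ satisfies $m^\circ(p^\circ)-m^\circ(p)\ge\kappa\|p-p^\circ\|^2$ for some $\kappa>0$.

Theorem 3.2 and (6) give $\mu\ge m(p^\circ)-O(\varepsilon^2)$, uniformly in $W_1$. So $m(p)\ge\mu$ implies
$$\kappa\|p-p^\circ\|^2\le O(\varepsilon)\|p-p^\circ\|+O(\varepsilon^2),$$
and therefore $\|p-p^\circ\|=O(\varepsilon)$.

*Step 3: the smallest eigenvalue is simple there.* Let $G_0=G(q(p^\circ))$, with smallest eigenvalue $\lambda_1$. Completing $q(p^\circ)$ to an orthonormal basis gives GOE matrices $G'_1,\dots,G'_{n-1}$ independent of $G_0$. If $\|p-p^\circ\|=O(\varepsilon)$, then $G(q(p))$ is a positive multiple of $G_0+Y$, where $Y=\sum_ly_lG_l'$ and $y_l=O(\varepsilon)$.

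Put $g=d^{-7/10}$ and $A=G_0+(g-\lambda_1)I$. The smallest eigenvalue of $A$ is $g$, and by (G2) the next is at least $2g$. By (G1),
$$\frac{\operatorname{tr}A^{-1}}d\le\frac k{gd}+\frac1{cd}\sum_{i>k}(i/d)^{-2/3}=O(1).$$
Conditionally on such a $G_0$, (G3) gives $\mathbb E\|A^{-1/2}G_l'A^{-1/2}\|=O(d^{7/20})$.

Since $\varepsilon d^{7/20}\to0$, Markov's inequality shows that $-A/4\preceq Y\preceq A/4$ for all these $Y$ simultaneously. The smallest eigenvalue of $A+Y$ is then at most $5g/4$, and the next is at least $3g/2$. Thus $\dim E(p)=1$ whenever $m(p)\ge\mu$, and Theorem 3.3 applies. ∎

### 4.2 Almost Every Instance

The step size rule of [1] allows any interval that contains the eigenvalues. Using $[-1/s,1/s]$ with $0<s\le1$ is the same as running the algorithm of Section 2 on $sC_1,\dots,sC_n$. We call this running *at scale $s$*. It plays the role of shrinkage [6].

**Theorem 4.2** *For Lebesgue almost every tuple $(C_1,\dots,C_n)$ that satisfies the standing assumptions, the following hold.*

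*(i) If some minimax matrix has rank one, there is $s_0>0$ such that DefiniteBoost solves the instance at every scale $s\le s_0$, from every $W_1$.*

*(ii) Otherwise $W_t$ fails to converge, at every scale and from every $W_1$.*

**Proof** We begin with a dimension count in the spirit of [14]. Call a tuple *degenerate* if there are $p$ with $\dim E(p)\ge2$ and a unit vector $v\in E(p)$ such that $v^\top C_jv=m(p)$ whenever $p_j>0$. This property is unaffected by scaling.

Fix the support $J$ of $p$ and an index $j_0\in J$. Degeneracy provides orthonormal vectors $v,w$ and a number $\lambda$ with
$$C(p)v=\lambda v,\qquad C(p)w=\lambda w,\qquad v^\top C_jv=\lambda\quad(j\in J\setminus\{j_0\}).$$
The matrices $C(p)$ and $(C_j)_{j\ne j_0}$ are linear coordinates on the space of tuples. So for fixed $(p,v,w,\lambda)$ these are $(2d-1)+(|J|-1)$ independent affine equations. The parameters $(p,v,w,\lambda)$ range over a manifold of dimension $(|J|-1)+(2d-3)+1$, which is one less. Hence the degenerate tuples lie in finitely many smooth images of manifolds of lower dimension, and form a null set. From now on, let the tuple be nondegenerate.

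(i) Let $vv^\top$ be a minimax matrix. By (2) and nondegeneracy, $\dim E(p)=1$ at every maximizer. By compactness the same holds on $\{m\ge\theta\}$ for some $\theta<\rho$. At scale $s$ all half-spreads are at most $s$. So Theorem 3.2 and (6) give, in the original units,
$$\liminf_tm(p_t)\ge\rho-\tfrac s2\operatorname{artanh}(s\rho).$$
For small $s$ this is at least $\theta$, and Theorem 3.3 applies.

(ii) Absorb the scale into the $C_j$, and suppose that $W_t\to W$. Then $r_t\to r=\max_j\operatorname{tr}(WC_j)\ge\rho$. If $j$ is chosen infinitely often, then $\operatorname{tr}(WC_j)=r$. For such $j$, Lemmas 2.2 and 2.1(ii) give $v^\top C_jv=r$ for every unit vector $v$ in the range of $W$.

Let $p$ be a limit point of $p_t$. It is supported on these indices, and $\operatorname{range}W\subseteq E(p)$ by (4). Thus $m(p)=r$, which forces $r=\rho$. So $W$ is a minimax matrix. By nondegeneracy $\dim E(p)=1$, so $W$ has rank one, contrary to the assumption. ∎

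## 5 Instances on Which Every Scale Fails

Multiple eigenvalues at an optimum are common in eigenvalue optimization [15]. They can prevent exact margin maximization however small the steps are. In the following example, one constraint must receive more than half of the weight, but near the optimum the algorithm cannot choose it twice in a row.

**Theorem 5.1** *There is a nonempty open set of quadruples of $3\times3$ matrices, all satisfying the standing assumptions, on which the margin of DefiniteBoost does not converge to the maximum margin, at any scale and from any $W_1$.*

**Proof** Start from $C_j=(I+A_j)/10$, where
$$A_j=\begin{pmatrix}x_j&y_j&u_j\\y_j&-x_j&0\\u_j&0&1\end{pmatrix}$$
and $(x_j,y_j,u_j)$ equals $(-8,0,4)$, $(2,1,0)$, $(2,-1,0)$, $(1,0,-1)$ for $j=1,2,3,4$. Then $\|C_j\|<1$.

The upper $2\times2$ block of $\sum_jp_jA_j$ has trace zero. So this sum is positive semidefinite only if the $p$-averages of $x_j$, $y_j$ and $u_j$ all vanish. That happens exactly for $p^*=(1,1,1,4)/7$, where the sum is $\operatorname{diag}(0,0,1)$. Hence $\rho=1/10$, the only maximizer is $p^*$, and $E(p^*)=\operatorname{span}(e_1,e_2)$.

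The triangle with vertices $(x_j,y_j)$, $j\le3$, has both $(0,0)$ and $(x_4,y_4)$ in its interior. The first of these facts and (2) show that the only minimax matrix is $\operatorname{diag}(\frac12,\frac12,0)$. Using the second fact for (c), we see that every maximizer $p$ and every minimax matrix $W^*$ satisfy:

- **(a)** All $p_j$ are positive, and $p_4>1/2$.
- **(b)** $V(W^*,C_4)>0$.
- **(c)** $\operatorname{tr}(XC_4)<\max_{j\le3}\operatorname{tr}(XC_j)$ for every symmetric $X\neq0$ with trace zero and range in $E(p)$.

These properties persist in a neighborhood of the quadruple. Indeed, take violations along a sequence of quadruples converging to it, with $\|X\|=1$. By compactness and the continuity of $V$, they would give a violation in the limit. The properties are also unaffected by scaling. So it suffices to show that (a)–(c) rule out $\mu_t\to\rho$.

Suppose that $\mu_t\to\rho$, and fix a minimax matrix $W^*$. Every limit point of $p_t$ is a maximizer, so by (a) the index $4$ is chosen infinitely often. Let $(p,W)$ be a limit point of $(p_t,W_t)$ along the steps with $j_t=4$.

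By (2), (4) and (a), the matrix $X=W-W^*$ has trace zero and range in $E(p)$, and all four edges of $W^*$ equal $\rho$. The greedy choice then gives $\operatorname{tr}(XC_4)\ge\operatorname{tr}(XC_j)$ for all $j$. So $X=0$ by (c). Thus, along the steps with $j_t=4$, we have $W_t\to W^*$ and $\alpha_t\to a$.

If $j_t=j_{t+1}=4$ infinitely often, Lemma 2.2 gives $V(W^*,C_4)=0$, contradicting (b). So eventually each step on $C_4$, of length $a+o(1)$, is followed by a step of length at least $a$ on another constraint. Every limit point of $p_t$ therefore has $p_4\le1/2$, contradicting (a). ∎

## 6 Conclusion

We bounded the margin loss of DefiniteBoost by the half-spread of the constraints on the lowest eigenspaces of their combinations. The loss vanishes for suitably rotated AdaBoost instances and, with high probability, for the Gaussian instances of Theorem 4.1. When a run solves the instance, the dual objective decays with exponent $\rho\operatorname{artanh}\rho$ per step, whereas the Golden–Thompson analysis of [1] certifies $-\frac12\ln(1-\rho^2)$. The ratio of these exponents is $\rho/\Upsilon(\rho)$, exactly the factor by which the margin exceeds the AdaBoost guarantee.

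Theorem 4.2 decides, for almost every instance and all small scales, whether the parameter matrix converges. We have no corresponding characterization of the margin when every minimax matrix has rank two or more. Theorem 5.1 shows only that failure can be robust in that case.
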